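\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\PT}{\mathcal{P}_T^{\ast}}
\newcommand{\ST}{\mathcal{S}_T^{\ast}}
\newcommand{\HT}{\mathcal{H}_T^{\ast}}
\newcommand{\RT}{R_T^{\ast}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

\title{Dynamic Online Gradient Descent with One Gradient Query:\\
A Proof from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
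Zhao, Zhu, Liu and Yin bounded the dynamic regret of online gradient descent, for strongly convex and smooth losses, by both the path length and the squared path length of the minimizers. We derive both bounds from one inequality, which is proved by expanding one square. The argument needs no decomposition of the regret, no separate contraction lemma and no unrolled recursion. It reaches their explicit constants at their learning rate, and it shows that the rate holds without their assumption of bounded variations. Their printed statement contains three slips in the constants. We prove the corrected statement, and show by an example that each correction is necessary.
\end{abstract}

\section{Introduction}

In online convex optimization, a learner picks a point $\x_t$ of a convex set $\Xcal$ in round $t$, and then pays $f_t(\x_t)$ for a function $f_t$ chosen by an adversary. Online Gradient Descent (OGD) answers each function with one projected gradient step. In a changing environment its performance is measured by the dynamic regret
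\begin{align*}
\RT=\sum_{t=1}^T \bigl(f_t(\x_t)-f_t(\x_t^\ast)\bigr),
\end{align*}
where $\x_t^\ast$ minimizes $f_t$ over $\Xcal$. Bounds on $\RT$ involve the \textit{path length}, the \textit{squared path length}, and the gradients at the minimizers:
\begin{align*}
\PT=\sum_{t=2}^T\norm{\x_t^\ast-\x_{t-1}^\ast},\qquad
\ST=\sum_{t=2}^T\norm{\x_t^\ast-\x_{t-1}^\ast}^2,\qquad
\HT=\sum_{t=1}^T\norm{\nabla f_t(\x_t^\ast)}^2 .
\end{align*}

Let the functions be $\alpha$ strongly convex and $\beta$ smooth, and let $\kappa=\beta/\alpha$. Zhang et al.\ \cite{Zhang} obtained the regret $\Ocal(1+\min\{\PT,\ST+\HT\})$ with $\Ocal(\kappa)$ gradient queries per round. The main theorem of Zhao, Zhu, Liu and Yin \cite[Theorem 3]{ZZLY} says that one query is enough. Its proof passes through two intermediate theorems, three lemmas, and two results imported from \cite{Mokhtari}. Later work contains shorter arguments, but they lead to weaker bounds; see Table \ref{table}.

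\begin{table}[h]
\centering
\caption{Analyses of OGD with one query per round. The second row uses the learning rate $\alpha/(2\beta^2)$. The other rows use the learning rate $\eta$ of \cite{ZZLY}.}
\label{table}
\begin{tabular}{c|c|c|c}
\hline
Analysis & Coefficient of $\ST$ & Gradient term & Extra assumption\\
\hline\hline
\cite{ZZLY}, corrected & $\Ocal(V\beta\kappa^3)$ & $\eta\HT$ & variations within a ratio $V$\\ \hline
\cite{Chang} & $\Ocal(\beta\kappa^3)$ & $\Ocal\bigl(D\sum_t\norm{\nabla f_t(\x_t^\ast)}\bigr)$ & $\Xcal$ has diameter $D$\\ \hline
\cite{Hadiji} and smoothness & $\Ocal(\beta\kappa^5)$ & $\eta\HT$ & none\\ \hline
This paper & $\Ocal(\beta\kappa^3)$ & $\eta\HT/2$ & none\\ \hline
\end{tabular}
\end{table}

\textbf{We show that the whole theorem, with its explicit constants, follows from one inequality for the projected gradient step.} The inequality has a free parameter. The value zero gives the path length bound, and any admissible positive value gives a squared path length bound.

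One qualification is needed. With the constants printed in \cite{ZZLY}, the theorem is false (Lemma \ref{lemma_example}). We prove it for the same algorithm, learning rate and assumptions, with the constants that the argument of \cite{ZZLY} yields once its two imported results are stated correctly.

Section \ref{sect_related} discusses earlier proofs, and Section \ref{sect_prelim} fixes the setting. Section \ref{sect_framework} states the inequality and its sum over the rounds. Section \ref{sect_main} deduces the main theorem, and Section \ref{sect_conclusion} concludes. The proofs follow the conclusion.

\section{Related work}
\label{sect_related}

\subsection{Analyses of OGD in the static environment.}
Two classical computations underlie this paper. The first expands the squared distance from $\x_t-\eta\nabla f_t(\x_t)$ to a comparator, and bounds the regret of one round. It is due to Zinkevich \cite{Zinkevich}, and was combined with strong convexity in \cite{Hazan}. The second treats the minimizer as a fixed point of the projected gradient map, and shows that this map contracts; see, e.g., \cite[Example 2.1]{Hadiji}. These computations are the two endpoints of our inequality.

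\subsection{Analyses of OGD in the dynamic environment.}
Mokhtari et al.\ \cite{Mokhtari} derived the path length bound from contraction, and we sum over the rounds in their way for that bound. The squared path length was introduced in \cite{Zhang} for a method with multiple queries, whose analysis was refined in \cite{ZhaoZhang}.

The closest argument to ours is that of Chang and Shahrampour \cite{Chang}. They use the first computation, and absorb the movement of the minimizers by Young's inequality. We borrow this use of Young's inequality. They obtain $\Ocal(1+\ST)$ for unconstrained problems. With constraints, their bound contains the diameter of $\Xcal$ times the unsquared norms $\norm{\nabla f_t(\x_t^\ast)}$, so it does not give the theorem of \cite{ZZLY}.

Hadiji, Sachs and Guzm\'an \cite[Theorem 2.1]{Hadiji} use contraction and Young's inequality to bound $\sum_t\norm{\x_t-\x_t^\ast}^2$. Smoothness converts this into a regret bound. At the learning rate of \cite{ZZLY}, and with the same gradient term, that route loses a factor of order $\kappa^2$ in the coefficients of $\ST$ and of $\norm{\x_1-\x_1^\ast}^2$.

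Our contribution is the interpolation between the two computations. It is no longer than either of them, and avoids both losses.

\section{Preliminaries}
\label{sect_prelim}

\subsection{Notations and assumptions}
\begin{itemize}
\item $\Xcal\subseteq\mathbb{R}^n$ is nonempty, closed and convex, and $\Pi_\Xcal$ is the Euclidean projection onto it.
\item $r_t=f_t(\x_t)-f_t(\x_t^\ast)$ is the regret of round $t$.
\item $d_t=\norm{\x_t-\x_t^\ast}$ and $e_t=\norm{\x_{t+1}-\x_t^\ast}$ are the distances to $\x_t^\ast$ before and after the update.
\item $m_t=\norm{\x_t^\ast-\x_{t-1}^\ast}$, with $\x_0^\ast=\x_1$. Thus $m_1=d_1$, and
\begin{align}
\label{eq_triangle}
d_t\le e_{t-1}+m_t\qquad(t\ge2).
\end{align}
\end{itemize}
Gradients are taken within the affine hull of $\Xcal$. This loses nothing: discarding a component normal to that hull changes neither the iterates nor the assumptions below, and cannot increase a norm.

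\begin{Definition}[$\beta$ smoothness]
For a differentiable $f$, let $B_f(\y,\x)=f(\y)-f(\x)-\ip{\nabla f(\x),\y-\x}$. We call $f$ $\beta$ smooth if $B_f(\y,\x)\le\frac\beta2\norm{\y-\x}^2$ for all $\x,\y\in\Xcal$.
\end{Definition}

\begin{Assumption}[Strong convexity and smoothness]
\label{ass_curv}
There are $0<\alpha\le\beta$ such that every $f_t$ is $\beta$ smooth and satisfies $B_{f_t}(\y,\x)\ge\frac\alpha2\norm{\y-\x}^2$ for all $\x,\y\in\Xcal$.
\end{Assumption}

\begin{Assumption}[Bounded gradients]
\label{ass_grad}
$\norm{\nabla f_t(\x_t)}^2\le G$ in every round.
\end{Assumption}

\begin{Assumption}[Bounded variations]
\label{ass_var}
There is $V\ge1$ such that $m_i\le Vm_j$ whenever $m_j>0$.
\end{Assumption}

These are the assumptions of \cite{ZZLY}, except for a uniform bound on $d_t$, which we do not need. Like \cite{ZZLY}, we use smoothness in the following standard form. A proof is included at the end only because $\Xcal$ need not be open.

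\begin{Lemma}[Standard; see Theorem 3.1 in \cite{Wachsmuth} for open sets]
\label{lemma_lip}
If $f$ is convex and $\beta$ smooth, then $\norm{\nabla f(\x)-\nabla f(\y)}\le\beta\norm{\x-\y}$ for all $\x,\y\in\Xcal$.
\end{Lemma}

\subsection{Algorithm}
OGD starts at any $\x_1\in\Xcal$. In round $t$ it plays $\x_t$, queries the single gradient $\nabla f_t(\x_t)$, and sets
\begin{align*}
\x_{t+1}=\Pi_\Xcal\bigl(\x_t-\eta\nabla f_t(\x_t)\bigr),
\end{align*}
where $\eta>0$ is a constant learning rate.

\section{A simpler analysis framework}
\label{sect_framework}

\subsection{High-level thought}
A projected gradient step of \emph{any} length leaves the minimizer $\x_t^\ast$ in place. We may therefore compare the learner's step, of length $\eta$, with a step of length $\eta-\theta$ taken from $\x_t^\ast$.
\begin{enumerate}
\item For $\theta=0$ the comparison gives a contraction, and says nothing about the regret.
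\item For $\theta=\eta$ it bounds the regret. At the learning rate of \cite{ZZLY}, however, it keeps too little contraction, by a factor of order $\kappa$.
\end{enumerate}
An intermediate $\theta$ gives both at once. The contraction then pays for the movement of the minimizer in each round, and the sum telescopes.

\subsection{Meta framework}
For $0\le\theta\le\eta$, define
\begin{align*}
\delta_\theta=\alpha(2\eta-\theta)-2\beta^2\eta^2 .
\end{align*}

\begin{Theorem}
\label{thm_step}
Under Assumption \ref{ass_curv}, for every round $t$ and every $0\le\theta\le\eta$,
\begin{align}
\label{eq_step}
e_t^2+2\theta r_t\le(1-\delta_\theta)\,d_t^2+2\theta^2\norm{\nabla f_t(\x_t^\ast)}^2 .
\end{align}
\end{Theorem}

Summing over the rounds gives both regret bounds.

\begin{Theorem}
\label{thm_sum}
Let Assumption \ref{ass_curv} hold, and let $0<\eta<\frac{\alpha}{2\beta^2}$. For every $0<\theta\le\eta$,
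\begin{align}
\label{eq_S}
\RT\le\frac1{2\theta}\left(d_1^2+\frac{\ST}{\delta_\theta}\right)+\theta\HT .
\end{align}
If Assumption \ref{ass_grad} also holds, then, with $\rho=\sqrt{1-\alpha\eta}$,
\begin{align}
\label{eq_P}
\RT\le\frac{\sqrt G}{1-\rho}\,(\PT+d_1).
\end{align}
\end{Theorem}

\begin{Remark}
The parameter $\theta$ belongs to the analysis only. It may be chosen after all the functions are known.
\end{Remark}

\section{Dynamic regret with one query for strongly convex $f_t$}
\label{sect_main}

The main theorem is now a matter of choosing $\theta$.

\begin{Theorem}[Theorem 3 in \cite{ZZLY}, corrected]
\label{thm_main}
Let Assumptions \ref{ass_curv}--\ref{ass_var} hold. Put $L=\beta+\beta^2/\alpha$, $\eta=\frac1{2L}$ and $\rho=\sqrt{1-\alpha\eta}$. Then OGD satisfies $\RT\le\min\{J_1,J_2\}$, where
\begin{align*}
J_1&=\frac{(1-\rho+2\rho V)L}{1-\rho}\,\ST+L\norm{\x_1-\x_1^\ast}^2+\frac1{2L}\sum_{t=1}^T\norm{\nabla f_t(\x_t^\ast)}^2,\\
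J_2&=\frac{\sqrt G}{1-\rho}\,\PT+\frac{\sqrt G\,\norm{\x_1-\x_1^\ast}}{1-\rho}.
\end{align*}
\end{Theorem}

Assumption \ref{ass_var} serves only to match the exact form of $J_1$. The rate holds without it.

\begin{Corollary}
Under Assumption \ref{ass_curv} alone, OGD with $\eta=\frac1{2L}$ satisfies
\begin{align}
\label{eq_free}
\RT\le4\kappa(\kappa+1)L\,\ST+2L\,d_1^2+\frac{\HT}{4L}.
\end{align}
If also Assumption \ref{ass_grad} holds and $\HT=\Ocal(\ST)$, then $\RT=\Ocal(1+\min\{\PT,\ST\})$ for fixed $\alpha,\beta,G$ and $d_1$.
\end{Corollary}
\begin{proof}
Take $\theta=\eta/2$ in \eqref{eq_S}, and use $\delta_\theta\ge\frac{\alpha\eta}{2}=\frac1{4\kappa(\kappa+1)}$. For the second claim, combine \eqref{eq_free} with \eqref{eq_P}.
\end{proof}

The statement printed in \cite{ZZLY} differs from Theorem \ref{thm_main} in three places.
\begin{enumerate}
\item[(a)] It sets $\rho=\sqrt{1-1/\kappa}$. The contraction factor in \cite[Proposition 2]{Mokhtari} is $\sqrt{1-\alpha\eta}$, which has that value only for $\eta=1/\beta$.
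\item[(b)] In $J_2$, it attaches the factor $\norm{\x_1-\x_1^\ast}$ to the first term instead of the second. The same interchange appears in \cite[Theorem 1]{Mokhtari}.
\item[(c)] In $J_2$, it has $G$ in place of $\sqrt G$, although $G$ bounds the squared norm of the gradient.
\end{enumerate}

\begin{Lemma}
\label{lemma_example}
The printed statement is false. Moreover, each one of the changes (a), (b), (c) alone makes Theorem \ref{thm_main} false.
\end{Lemma}

\begin{Remark}
The corrections do not affect the conclusion of \cite{ZZLY} on query complexity. The example behind Lemma \ref{lemma_example} has $\RT/\ST\to2\kappa(\kappa+1)L$ and $d_1=\HT=0$. So the coefficient of $\ST$ in \eqref{eq_free} is within a factor $2$ of the best possible at this learning rate.
\end{Remark}

\section{Conclusion}
\label{sect_conclusion}
Comparing the learner's step with a shorter step from the minimizer gives contraction and regret in one inequality. This inequality yields both halves of the theorem of \cite{ZZLY}, and removes the assumption of bounded variations from its rate.

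\appendix

\section*{Proof of theorems.}

\begin{proof}[\textbf{Proof of Theorem \ref{thm_step}}]
Write $\g=\nabla f_t(\x_t)$ and $\g^\ast=\nabla f_t(\x_t^\ast)$. Optimality gives $\ip{\g^\ast,\z-\x_t^\ast}\ge0$ for all $\z\in\Xcal$, so $\x_t^\ast=\Pi_\Xcal(\x_t^\ast-(\eta-\theta)\g^\ast)$. Since $\Pi_\Xcal$ is nonexpansive,
\begin{align*}
e_t^2\le\norm{\x_t-\x_t^\ast-\w}^2=d_t^2-2\ip{\w,\x_t-\x_t^\ast}+\norm{\w}^2,
\qquad \w=\eta\g-(\eta-\theta)\g^\ast .
\end{align*}
Writing $\w=\theta\g+(\eta-\theta)(\g-\g^\ast)$, we get from strong convexity
\begin{align*}
\ip{\w,\x_t-\x_t^\ast}\ge\theta\left(r_t+\frac\alpha2d_t^2\right)+(\eta-\theta)\,\alpha d_t^2 .
\end{align*}
Writing $\w=\theta\g^\ast+\eta(\g-\g^\ast)$, we get from smoothness (Lemma \ref{lemma_lip})
\begin{align*}
\norm{\w}^2\le2\theta^2\norm{\g^\ast}^2+2\eta^2\beta^2d_t^2 .
\end{align*}
Substituting these two bounds gives \eqref{eq_step}.
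\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm_sum}}]
The condition on $\eta$ gives $0\le\alpha(\eta-\theta)<\delta_\theta<2\alpha\eta<1$. By \eqref{eq_triangle} and Young's inequality $(a+b)^2\le\frac{a^2}{1-\delta_\theta}+\frac{b^2}{\delta_\theta}$,
\begin{align*}
(1-\delta_\theta)\,d_t^2\le e_{t-1}^2+\frac{m_t^2}{\delta_\theta}\qquad(t\ge2).
\end{align*}
Insert this into \eqref{eq_step} and sum over $t$. The terms $e_t^2$ telescope, and leave $2\theta\RT\le d_1^2+\ST/\delta_\theta+2\theta^2\HT$. This is \eqref{eq_S}.

For $\theta=0$, \eqref{eq_step} gives $e_t\le\rho d_t$. Summing \eqref{eq_triangle} then gives $\sum_td_t\le d_1+\rho\sum_td_t+\PT$. Convexity gives $r_t\le\sqrt G\,d_t$, and \eqref{eq_P} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm_main}}]
Theorem \ref{thm_sum} applies, and \eqref{eq_P} is the bound $J_2$. If $\ST=0$, then \eqref{eq_S} with $\theta=\eta$ is the bound $J_1$. Otherwise $m_j>0$ for some $j\ge2$, and Assumption \ref{ass_var} gives $d_1^2\le V^2\ST$. Take $\theta=\frac{V}{V+1}\eta$ in \eqref{eq_S}:
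\begin{align*}
\RT\le L\left(1+\frac1V\right)\left(d_1^2+\frac{\ST}{\delta_\theta}\right)+\eta\HT
\le L\left(V+\frac2{\delta_\theta}\right)\ST+Ld_1^2+\frac{\HT}{2L}.
\end{align*}
It remains to compare the coefficients of $\ST$. Let $c=\alpha\eta=1-\rho^2$, so that $c=\frac{1}{2\kappa(\kappa+1)}\le\frac14$. The choice of $\eta$ means that $2\beta^2\eta^2=c(1-2\beta\eta)\le c-2c^2$. Hence $\delta_\theta\ge\frac c{V+1}+2c^2\ge\frac{c(1+4c)}{2V}$, and
\[
V+\frac2{\delta_\theta}\le V\left(1+\frac4c-\frac{16}{1+4c}\right)
\le V\left(\frac4c-4\right)=\frac{4\rho^2V}{1-\rho^2}\le\frac{2\rho V}{1-\rho}.
\]
Therefore $\RT\le J_1$.
\end{proof}

\section*{Proof of lemmas.}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma_lip}}]
We follow \cite{Wachsmuth}, working in the affine hull of $\Xcal$. Let $\x\in\Xcal$, and suppose that $\Xcal$ contains the closed ball of radius $\epsilon>0$ around $\y$. For every $\z$ of norm $\epsilon$,
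\begin{align*}
\ip{\nabla f(\x)-\nabla f(\y),\z}=B_f(\y+\z,\y)+B_f(\y,\x)-B_f(\y+\z,\x)\le\frac\beta2\left(\epsilon^2+\norm{\x-\y}^2\right).
\end{align*}
So $\norm{\nabla f(\x)-\nabla f(\y)}\le\frac\beta2(\epsilon+\norm{\x-\y}^2/\epsilon)$. The choice $\epsilon=\norm{\x-\y}$ proves the claim for nearby interior points, and subdividing a segment proves it for all interior points.

Now let $\x$ be any point of $\Xcal$, and fix a ball in $\Xcal$ with center $\y_0$ and radius $\epsilon_0$. The same estimate applies with $\y=\x+\tau(\y_0-\x)$ and $\epsilon=\tau\epsilon_0$ for $0<\tau\le1$. It shows that $\nabla f(\y)\to\nabla f(\x)$ as $\tau\to0$, so the claim extends to all of $\Xcal$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma_example}}]
We use the familiar example of a drifting quadratic; quadratics also give the lower bound in \cite[Theorem 2.2]{Hadiji}. Fix $0<\alpha\le\beta$, and let $\Xcal=\mathbb{R}$, $f_t(x)=\frac\alpha2(x-t)^2$, $x_1=1$ and $\eta=\frac1{2L}$. Then $d_1=0$ and $d_{t+1}=(1-\alpha\eta)d_t+1$, so $d_t$ increases to $\frac1{\alpha\eta}$. All assumptions of \cite{ZZLY} hold, with $V=1$ and $G=\eta^{-2}$. We have $\PT=\ST=T-1$, $\HT=0$, and
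\begin{align*}
\lim_{T\to\infty}\frac{\RT}{T}=\frac1{2\alpha\eta^2}=2\kappa(\kappa+1)L .
\end{align*}
Under (a), $J_1/T$ tends to $\frac{1+\rho}{1-\rho}L=\kappa(1+\rho)^2L<4\kappa L\le2\kappa(\kappa+1)L$. This case also refutes the printed statement, which has the same $J_1$. Under (b), $J_2$ does not depend on $T$. Under (c), $J_2/T$ tends to $\frac{G}{1-\rho}\le\frac2{\alpha\eta^3}$. This is less than $\frac1{2\alpha\eta^2}$ when $\eta>4$, for example when $\alpha=\beta=\frac1{20}$. In each case the bound fails for large $T$.
\end{proof}

\end{document}
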